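# Seed-matching across parameters: the minimax simulation cost of amortised inference for smooth simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel methods for simulation-based inference (SBI) run simulators of different fidelity on a common seed, but use each seed at only one parameter value. We determine what this restriction costs. We assume a uniform prior on a cube, bounded data, a generator with $r$ Sobolev derivatives in the parameter, and a likelihood with $s$ Sobolev derivatives in the data. Seeds can be reused but not inspected.

We find the minimax cost of learning the amortised posterior to average total variation error $\varepsilon$, up to constants, and up to a squared logarithm in one boundary case. It is attained by a multilevel design that reuses seeds across parameters and needs no low-fidelity simulator. Every design that ties each seed to one parameter value is polynomially more expensive in the worst case, provided the cost of a run grows like its inverse error to a power below two. For a single simulator with $d_\Theta$ parameters, the gap is $\varepsilon^{-2+o(1)}$ when $r=1$ and $d_\Theta\ge2$, and whenever $d_\Theta\ge2s+2$. In these regimes no other access to the simulator, including gradients and source code, can reduce the worst-case number of bits read by more than logarithmic factors.

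## 1 Introduction

Simulation-based inference (Cranmer et al., 2020) approximates Bayesian posteriors for models that can be sampled but have no tractable likelihood. Its neural versions are usually *amortised*: one batch of simulations trains a conditional density estimator, which then serves every later dataset (Papamakarios and Murray, 2016; Papamakarios et al., 2019). For expensive simulators, this batch dominates the cost.

Hikida et al. (2025) reduce that cost with multilevel Monte Carlo (MLMC). They run a cheap and an accurate simulator on the same parameter and seed, and use the difference to correct a cheap training objective. Their theory bounds the variance of this objective at a fixed network. It does not say how much simulation is needed to learn the posterior, or whether their design is the best use of seed-matching.

Their assumptions suggest that it is not. The generator is required to be differentiable in the parameter, yet no seed is run at two parameter values. With the seed fixed, a simulator is a smooth deterministic function of the parameter, and interpolating it gives a cheap, seed-matched approximation. Any such simulator therefore supplies its own hierarchy of fidelities.

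In this paper we establish what this second kind of seed-matching is worth, under the smoothness assumptions of Section 4.

- Theorem 1 gives the minimax cost over all adaptive algorithms that can reuse seeds, with or without low-fidelity simulators.
- Theorem 2 bounds from below the cost of all algorithms that use one parameter value per seed, and gives conditions under which the exponent is exact. For a single simulator, reusing seeds can remove the entire Monte Carlo factor $\varepsilon^{-2}$.
- Theorem 4 shows, for arbitrary simulators, that no procedure can save more than a constant times $\varepsilon^{-2}$ times the number of bits it reads per run. Where Theorem 2 reaches this ceiling, reusing seeds is essentially as good as opening the simulator (Corollary 5).

## 2 Background

### 2.1 Simulation-based inference

A simulator consists of a base measure $\mathbb U$ and a generator $G$. Given $\theta\in\Theta\subseteq\mathbb R^{d_\Theta}$ and a seed $u\sim\mathbb U$, it returns $x=G_\theta(u)\in\mathcal X\subseteq\mathbb R^{d_\mathcal X}$, a dataset or its summary. We write $\pi$ for the prior, $p(x|\theta)$ for the likelihood, $p(x)$ for the marginal and $\pi(\theta|x)$ for the posterior. Approximate generators $G^0,G^1,\dots$ share the seed, and a call to $G^l$ costs $C_l$.

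**Amortised inference.** An algorithm returns a conditional density $\hat\pi(\theta|x)$. With $\mathrm{TV}$ denoting total variation distance, its risk is
$$\mathrm{Risk}(\hat\pi):=\mathbb E\int \mathrm{TV}\big(\hat\pi(\cdot|x),\pi(\cdot|x)\big)\,p(x)\,dx .$$

**Simulation designs.** A *seed-matching algorithm* may draw independent seeds from $\mathbb U$, and may call any level at any parameter with any seed already drawn. It sees the outputs but not the values of the seeds. Its choices may be random and adaptive, and its total cost must never exceed a budget $C_{\rm budget}$.

The algorithm is *unshared* if no seed is used at two different parameter values. Standard neural SBI is unshared. So are the designs of Hikida et al. (2025), Krouglova et al. (2026) and Vu et al. (2026).

**Related work.** Efromovich (2007) studies minimax conditional density estimation, and Frazier et al. (2024) the accuracy of neural SBI, both from independent draws. Vu et al. (2026) bound the posterior error of a multi-fidelity method by the errors of its two learned components. Optimisation Monte Carlo fixes a seed and searches over parameters for a given observation (Meeds and Welling, 2015; Gkolemis et al., 2025). Brehmer et al. (2020) extract extra training information from inside the simulator. For mean functions, Chen et al. (2012) show that common random numbers can harm prediction, and Cai and Yuan (2011) give minimax rates for discretely sampled random curves.

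The closest work is on parametric integration. Heinrich and Sindambiwe (1999) and Heinrich (2001) interpolate in a parameter at several resolutions with common random numbers, and obtain optimal rates for a parameter-dependent *expectation*. Giles et al. (2015) combine MLMC with smoothing to estimate densities. Our estimator joins these two ideas. Theorem 4 adapts the minimum distance method (Yatracos, 1985; Devroye and Lugosi, 2001) in the spirit of sample compression (Ashtiani et al., 2020). To our knowledge, the posterior lower bounds, the exact exponents and the resulting separations are new.

### 2.2 Multilevel Monte Carlo method

We use the standard allocation of Giles (2008). Let $I=\lceil\log_2(1/\varepsilon)\rceil$, and consider a sum of independent Monte Carlo averages in a Hilbert space, indexed by $i=0,\dots,I$. Suppose that one sample of term $i$ has variance at most $K V_0 4^{-i}$ and costs at most $KC\,2^{\vartheta i}$, where $V_0\ge1$ and $\vartheta\ge0$. Take
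$$n_i=\big\lceil V_0\,\varepsilon^{-2}\,T\,2^{-i(1+\vartheta/2)}\big\rceil,\qquad T=\sum_{i=0}^I2^{i(\vartheta/2-1)} .\tag{1}$$
The total variance is then at most $K\varepsilon^2$. The total cost is at most
$$KC\Big(V_0\varepsilon^{-2}T^2+\sum_{i=0}^I2^{\vartheta i}\Big)=O\big(CV_0\,\varepsilon^{-\max(2,\vartheta)}\Lambda_\vartheta\big),\tag{2}$$
where $\Lambda_\vartheta=\log^2(1/\varepsilon)$ if $\vartheta=2$ and $\Lambda_\vartheta=1$ otherwise.

## 3 Methodology

Let $\Theta$ and $\mathcal X$ be unit cubes, let $\pi$ be uniform, and let $C_l=2^{\gamma l}$. The joint density of $(\theta,x)$ then equals $p(x|\theta)$, and we denote it by $p$. For the smoothness indices $r$ and $s$ of Section 4, put
$$\omega:=d_\Theta/r,\qquad \kappa:=\gamma+\omega .$$

**Fixed-seed emulators.** Divide $\Theta$ into $N^{d_\Theta}$ equal cubes, and each cube into $r^{d_\Theta}$ equal subcubes. Place one node in each subcube, all at the same relative position $t\in[0,1)^{d_\Theta}$. On each cube, let $\mathcal I_{N,t}$ interpolate at these nodes by a polynomial of degree less than $r$ in each variable. Drawing $t$ uniformly, as in Heinrich (2008), define
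$$\hat G^l_\theta(u,t):=\big(\mathcal I_{N_l,t}\,G^l_\cdot(u)\big)(\theta),\qquad N_l=\lceil2^{l/r}\rceil .$$
Building $\hat G^l$ for one seed costs $O(2^{\kappa l})$. It can then be evaluated at every $\theta$ without further simulation.

**MLMC for the likelihood.** Let $k$ be a real, even Schwartz function whose Fourier transform is bounded by one and equals one on the unit ball. Set
$$h=\varepsilon^{1/s},\qquad k_h(x)=h^{-d_\mathcal X}k(x/h),\qquad l_0=\lceil\log_2(1/h)\rceil,\qquad L=l_0+I.$$
For a single draw of $(u,t)$, define
$$Y_l(\theta,x)=k_h\big(x-\hat G^l_\theta(u,t)\big),\qquad \Delta_0=Y_{l_0},\qquad \Delta_i=Y_{l_0+i}-Y_{l_0+i-1}.$$
Using independent copies $\Delta_i^{(m)}$, the estimator on $\Theta\times\mathcal X$ is
$$\hat p:=\sum_{i=0}^I\frac1{n_i}\sum_{m=1}^{n_i}\Delta_i^{(m)},\tag{3}$$
with $n_i$ given by (1) for $V_0=h^{-d_\mathcal X}$ and $\vartheta=\kappa$. The posterior estimate is $\hat\pi(\theta|x)\propto\hat p_+(\theta,x)$, or the prior if this positive part has zero mass at $x$.

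**Computational cost.** The design is non-adaptive. It runs many seeds on coarse parameter grids and a few seeds on fine grids. As in Hikida et al. (2025), cost refers to simulation.

**Training a network.** The objective $-\int\hat p_+\log q_\phi(\theta|x)$ has non-negative weights. It differs from the population objective by at most $\|\log q_\phi\|_\infty\|\hat p-p\|_1$, simultaneously for all networks $q_\phi$.

## 4 Theory

Fix an integer $r\ge1$ and numbers $s>0$, $\gamma\ge0$, $\nu\in[2,\infty]$ and $S>0$. We consider all simulators satisfying the following assumptions.

- **(A1)** The prior is uniform on $\Theta=[0,1]^{d_\Theta}$, and $G$ takes values in $\mathcal X=[0,1]^{d_\mathcal X}$. The base measure is arbitrary.
- **(A2)** The weak derivatives in $\theta$ satisfy $\sum_{|\alpha|\le r}\|D^\alpha_\theta G\|_{L^\nu(\pi\times\mathbb U)}\le S$.
- **(A3)** The likelihood, extended by zero outside $\mathcal X$, satisfies $\int_\Theta\|p(\cdot|\theta)\|^2_{W^{s,2}(\mathbb R^{d_\mathcal X})}\,d\theta\le S^2$.
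- **(A4)** For all $l\ge0$, $\|G^l-G\|_{L^2(\pi\times\mathbb U)}\le S2^{-l}$ and $C_l=2^{\gamma l}$.

No regularity in the seed is needed. With $r=1$ and $\nu=2$, (A2) is implied by the Sobolev assumption of Hikida et al. (2025). Assumption (A3) has no counterpart there, and is used to learn a density. A *single simulator* of unit cost is the case $\gamma=0$ and $G^l=G$. All results for $\gamma=0$, including the lower bounds, hold in that case.

Let $\mathrm{Cost}^\star(\varepsilon)$ be the infimum of the budgets with which a seed-matching algorithm has risk at most $\varepsilon$ on the whole class. Define $\mathrm{Cost}^{\rm un}(\varepsilon)$ in the same way for unshared algorithms.

Throughout, $\varepsilon$ is sufficiently small and $S\ge S_0(d_\Theta,d_\mathcal X,r,s)$. The positive constants $c$ and $K$ do not depend on $\varepsilon$ or on the simulator within the class.

**Theorem 1.** *Under (A1)–(A4), let*
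$$a:=\frac{d_\mathcal X+\kappa}{s}+\max(2,\kappa).$$
*Then*
$$c\,\varepsilon^{-a}\le \mathrm{Cost}^\star(\varepsilon)\le K\varepsilon^{-a}\Lambda_\kappa .$$
*The upper bound is attained by (3), which also satisfies $\mathbb E\|\hat p-p\|_1\le K\varepsilon$.*

See Appendices A.1–A.3 for the proof. The parameter dimension enters only through $d_\Theta/r$. For a single simulator and $r\to\infty$, the exponent tends to $2+d_\mathcal X/s$. This is the classical exponent for estimating the density at *one* parameter value.

**Theorem 2.** *Under (A1)–(A4), let*
$$g:=\max\Big\{\omega,\ \min\Big(2,\frac{d_\Theta-\omega}{s}\Big)\Big\},\qquad b:=\frac{d_\mathcal X+\kappa}{s}+2+g .$$

1. *We have $\mathrm{Cost}^{\rm un}(\varepsilon)\ge\varepsilon^{-b+o(1)}$. If $\gamma=0$, then $\mathrm{Cost}^{\rm un}(\varepsilon)\ge c\,\varepsilon^{-b}$.*
2. *If $\gamma\le2$, and either $\nu=\infty$ or $g\ge2$, then $\mathrm{Cost}^{\rm un}(\varepsilon)=\varepsilon^{-b+o(1)}$.*

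See Appendix A.4 for the proof. Since $g\ge\omega$, we have $b>a$ whenever $\gamma<2$. In that range every unshared algorithm is polynomially suboptimal, whatever its network, loss or adaptive proposals. For a single simulator,
$$b-a=\min(2,g).$$
This equals $2$ when $r=1$ and $d_\Theta\ge2$, and for every $r$ when $d_\Theta\ge2s+2$.

The hard instances explain the second term in $g$. Each seed traces a surface $\theta\mapsto G_\theta(u)$, and the likelihood superposes surfaces with up to $\varepsilon^{-2}$ different slopes. Reusing a seed follows one surface. An unshared algorithm sees unrelated points and must separate the contributions of all the slopes.

Sharing every seed equally is also suboptimal.

**Proposition 3.** *Consider a single simulator under (A1)–(A3). A non-adaptive design that runs the same $n$ seeds at the same $N$ parameter values, and has risk at most $\varepsilon$ on the class, satisfies $nN\ge c\,\varepsilon^{-a-\min(2,\omega)}$.*

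See Appendix A.5 for the proof. We next ask whether richer access could give larger savings. Call a procedure a *$B$-bit procedure* if its output is a measurable function of its own randomness, independent of the simulator, and of a string in $\{0,1\}^B$. The string may be obtained from the simulator in any way. It could contain rounded outputs, gradients, latent variables or source code.

**Theorem 4.** *Fix any prior and any $B$-bit procedure $\hat\pi$, with $B\ge1$, that returns a conditional density with respect to the prior. For each $n$ there is an estimator $\tilde\pi$, based on $n$ independent pairs $\theta_i\sim\pi$, $x_i=G_{\theta_i}(u_i)$, such that for every simulator*
$$\mathrm{Risk}(\tilde\pi)\le3\,\mathrm{Risk}(\hat\pi)+5\sqrt{B/n}.$$

This needs none of (A1)–(A4). Combined with the previous results, it gives optimality beyond the seed-matching model.

**Corollary 5.** *Consider a single simulator under (A1)–(A3), with $g\ge2$. Every $B$-bit procedure with risk at most $\varepsilon$ on the class has $B\ge c\,\varepsilon^{-a}$. With rounded outputs, estimator (3) attains risk $\varepsilon$ from $K\varepsilon^{-a}\Lambda_\omega\log(1/\varepsilon)$ bits.*

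Both statements are proved in Appendix A.6.

## 5 Conclusion

For smooth simulators, the ability to rerun a seed is valuable even when no low-fidelity model exists. An optimal design reuses different seeds different numbers of times. In the regimes of Corollary 5 it saves a factor $\varepsilon^{-2}$ over independent simulation, and no finite-precision procedure can read substantially less information.

The results have several limitations. They are asymptotic, their constants depend on the dimensions, and we report no experiments. The design uses the values of $r$, $s$ and $\gamma$. We do not analyse the optimisation of a network. The estimators in Theorem 2(2) and Theorem 4 search exponentially large families. A squared logarithm remains in Theorem 1 when $\kappa=2$. Outside the conditions of Theorem 2(2), we have only a lower bound for unshared designs.

# Supplemental Material

## A Proof of theoretical results

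We write $d=d_\mathcal X$. Norms of functions of $(\theta,x)$ are taken over $\Theta\times\mathcal X$ unless stated otherwise. For the upper bounds it suffices to reach risk $K\varepsilon$, since $\varepsilon$ can be rescaled.

### A.1 Proof of the upper bound in Theorem 1

**From joint densities to posteriors.** Let $q\in L^1$, and let $\hat\pi(\cdot|x)$ be its normalised positive part as in Section 3. Put $m(x)=\int q_+(\theta,x)\,d\theta$. Then
$$p(x)\,\|\hat\pi(\cdot|x)-\pi(\cdot|x)\|_1\le|p(x)-m(x)|+\|q_+(\cdot,x)-p(\cdot,x)\|_1\le2\|q(\cdot,x)-p(\cdot,x)\|_1 .$$
Integrating over $x$ gives
$$\int\mathrm{TV}\big(\hat\pi(\cdot|x),\pi(\cdot|x)\big)\,p(x)\,dx\le\|q-p\|_1 .\tag{4}$$

**Emulator error.** Let $Q$ be one of the cubes of side $1/N$. The Lagrange basis functions are bounded on $Q$, uniformly in $t$ and $N$. Each node is uniform on its subcube. Hence
$$\mathbb E_t\|\mathcal I_{N,t}f\|_{L^2(Q)}^2\le K\|f\|^2_{L^2(Q)}.$$

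The Bramble–Hilbert lemma (Brenner and Scott, 2008) gives a polynomial $P$ of degree less than $r$ with $\|f-P\|_{L^2(Q)}\le KN^{-r}\|f\|_{W^{r,2}(Q)}$. Since $\mathcal I_{N,t}P=P$, summing over the cubes yields
$$\mathbb E_t\|\mathcal I_{N,t}f-f\|^2_{L^2(\Theta)}\le KN^{-2r}\|f\|^2_{W^{r,2}(\Theta)}.$$

Write $\hat G^l-G=\mathcal I_{N_l,t}(G^l-G)+(\mathcal I_{N_l,t}G-G)$. By (A2) and (A4),
$$\mathbb E\int_\Theta|\hat G^l_\theta-G_\theta|^2\,d\theta\le K4^{-l}.\tag{5}$$

**Bias.** Let $*$ denote convolution in $x$. Plancherel's theorem and (A3) give
$$\|k_h*p-p\|_1\le\|k_h*p-p\|_2\le Kh^s=K\varepsilon.\tag{6}$$
For $y,y'\in\mathbb R^d$,
$$\|k_h(\cdot-y)-k_h(\cdot-y')\|_{L^1}\le K\frac{|y-y'|}h,\qquad \|k_h(\cdot-y)-k_h(\cdot-y')\|_{L^2}\le Kh^{-d/2}\frac{|y-y'|}h.\tag{7}$$
We have $\mathbb E\hat p=\mathbb EY_L$ and $\mathbb E\,k_h(x-G_\theta)=(k_h*p)(\theta,x)$. Thus (5)–(7) give
$$\|\mathbb E\hat p-p\|_1\le K2^{-L}/h+K\varepsilon\le K\varepsilon.$$

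**Variance and cost.** We have $\|\Delta_0\|_2^2\le Kh^{-d}$. For $i\ge1$, (5) and (7) give $\mathbb E\|\Delta_i\|_2^2\le Kh^{-d}4^{-i}$. One copy of $\Delta_i$ costs at most $Kh^{-\kappa}2^{\kappa i}$.

By (1) and (2), $\mathbb E\|\hat p-\mathbb E\hat p\|_2^2\le K\varepsilon^2$ at a cost of at most
$$Kh^{-d-\kappa}\varepsilon^{-\max(2,\kappa)}\Lambda_\kappa=K\varepsilon^{-a}\Lambda_\kappa.$$
Therefore $\mathbb E\|\hat p-p\|_1\le K\varepsilon$, and (4) bounds the risk. ∎

**Rounding.** Project each output onto $\mathcal X$ and round its coordinates to multiples of $2^{-L}$. This changes only the constant in (5) for $l\le L$. The same bounds therefore hold with $K\log(1/\varepsilon)$ bits per call.

### A.2 A family of hard simulators

All the lower bounds use one construction. Fix the following smooth functions.

- A density $\varrho$ supported in $[\frac18,\frac78]^d$ and equal to a constant $\varrho_0>0$ on $[\frac14,\frac34]^d$.
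- A non-zero $\psi\in C_c^\infty((0,1)^{d_\Theta})$ with $0\le\psi\le1$.
- A non-zero $w=\partial_1^Aw_0$ with $|w|\le1$, where $w_0\in C_c^\infty((0,1)^d)$ and $A\ge d_\Theta$ is an integer.

The family has scales $0<\delta\le h$, with $h$ small, and a tilt $\tau\in(0,\frac14]$. In the lower bounds $h$ is chosen in (13). Put $\lambda=1/\lfloor\delta^{-1/r}\rfloor$. Partition $\Theta$ into cubes $\Theta_j$ of side $\lambda$, and let $\psi_j$ be $\psi$ rescaled to $\Theta_j$. For each $m\in\mathbb Z^d$ with $h(m+[0,1]^d)\subseteq[\frac38,\frac58]^d$, let $w_m(y)=w(y/h-m)$.

Choose a set of $V$ slopes
$$\mathcal V\subseteq\big\{v\in(h/\lambda)\mathbb Z^{d_\Theta}:\ \|v\|_1\le\tfrac1{64}\big\}.$$
Any integer $1\le V\le\max\{1,c(\lambda/h)^{d_\Theta}\}$ is possible. If $V=1$, take $\mathcal V=\{0\}$.

The simulators are indexed by signs $\sigma_\iota\in\{-1,1\}$, where $\iota=(j,v,m)$. The number of signs and the size of the perturbation are
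$$M\asymp\lambda^{-d_\Theta}Vh^{-d},\qquad \eta:=\frac{\tau\delta}{h\sqrt V}.$$

A seed determines $y\sim\varrho$, an independent uniform $v\in\mathcal V$, and bits $\xi_j$. Given $(y,v)$, the bits are independent with
$$\mathbb P(\xi_j=1\mid y,v)=\tfrac12+\tau\sum_m\sigma_{j,v,m}\,w_m(y).$$
The generator is
$$G_\theta=y+\Big(\langle v,\theta\rangle+\delta\sum_j\xi_j\psi_j(\theta)\Big)e_1 .\tag{8}$$
It satisfies (A1). Since $\delta\lambda^{-r}\le1$, it satisfies (A2) with $\nu=\infty$, and hence for every $\nu$.

Conditioning on $v$ and the relevant bit gives the likelihood
$$p_\sigma=p_0+\varrho_0f_\sigma,\qquad f_\sigma=\sum_\iota\sigma_\iota f_\iota,$$
where
$$f_{j,v,m}(\theta,x)=\frac\tau V\Big[w_m\big(x-\langle v,\theta\rangle e_1-\delta\psi_j(\theta)e_1\big)-w_m\big(x-\langle v,\theta\rangle e_1\big)\Big].$$
Here $p_0(\cdot|\theta)$ is a mixture of translates of $\varrho$ and does not depend on $\sigma$. It equals $\varrho_0$ on $\mathcal X_0=[\frac{10}{32},\frac{22}{32}]^d$. Each $f_{j,v,m}$ is supported in $\Theta_j\times[\frac{11}{32},\frac{21}{32}]^d$, and $|f_\sigma|\le2\tau\le\frac12$.

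**Lemma 6.** *With constants independent of $h,\delta,\tau$ and $V$, the following hold for all real $(\alpha_\iota)$ and $t\in\{0,s\}$:*
$$\sum_\iota f_\iota(\theta,x)^2\le K\eta^2,\tag{9}$$
$$\|f_\iota\|_2^2\ge c\,\eta^2/M,\tag{10}$$
$$\int_\Theta\Big\|\sum_\iota\alpha_\iota f_\iota(\theta,\cdot)\Big\|^2_{W^{t,2}}d\theta\le Kh^{-2t}\,\frac{\eta^2}M\sum_\iota\alpha_\iota^2.\tag{11}$$

*Proof.* At any point, at most $2V$ of the $f_\iota$ are non-zero. Each is at most $K\tau\delta/(hV)$ in absolute value. This gives (9).

For $|z|\le1$ we have $\|w(\cdot-ze_1)-w\|_2\ge c|z|$. Indeed, the left side is continuous, positive for $z\ne0$, and asymptotic to $|z|\,\|\partial_1w\|_2$ near zero. Hence
$$\|f_\iota\|_2^2\ge c\,(\tau/V)^2(\delta/h)^2h^d\lambda^{d_\Theta},$$
which is (10).

For (11), the cubes $\Theta_j$ are disjoint, so fix $j$. The Fourier transform in $x$ of $\sum_{v,m}\alpha_{j,v,m}f_{j,v,m}$, at frequency $z/h$, is
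$$\frac\tau Vh^d\,\hat w(z)\big(e^{-iz_1\delta\psi_j(\theta)/h}-1\big)\sum_vP_v(z)\,e^{-iz_1\langle v,\theta\rangle/h},\qquad P_v(z)=\sum_m\alpha_{j,v,m}e^{-i\langle z,m\rangle}.$$
The bracket is at most $|z_1|\delta/h$ in modulus.

Since $v\in(h/\lambda)\mathbb Z^{d_\Theta}$, the sum over $v$ is a trigonometric polynomial in $\theta$, of period $2\pi\lambda/|z_1|$ in each coordinate. Cover $\Theta_j$ by period cells and apply Parseval's identity on each. This gives
$$\int_{\Theta_j}\Big|\sum_vP_v(z)e^{-iz_1\langle v,\theta\rangle/h}\Big|^2d\theta\le\lambda^{d_\Theta}\Big(1+\frac{2\pi}{|z_1|}\Big)^{d_\Theta}\sum_v|P_v(z)|^2 .$$
By Plancherel's theorem, the contribution of $\Theta_j$ to (11) is at most
$$Kh^{-2t}\frac{\eta^2}M\int W(z)\sum_v|P_v(z)|^2dz,\qquad W(z)=(1+|z|^2)^t\,z_1^2\,|\hat w(z)|^2\Big(1+\frac{2\pi}{|z_1|}\Big)^{d_\Theta}.$$
Because $|\hat w(z)|=|z_1|^A|\hat w_0(z)|$, the function $W$ is bounded and rapidly decreasing. Its $2\pi$-periodisation is therefore bounded. Each $P_v$ is $2\pi$-periodic, so Parseval's identity gives $\int W|P_v|^2\le K\sum_m\alpha_{j,v,m}^2$. Summing over $v$ and $j$ proves (11). ∎

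The next lemma is a version of Assouad's method (Tsybakov, 2009) that allows the perturbations to overlap.

Draw $\sigma$ uniformly. Let $\mathcal T$ be any transcript that contains the algorithm's randomness and observations, and let $\mathbb P_\sigma$ be its law. Write $\sigma^\iota$ for $\sigma$ with sign $\iota$ flipped, and define
$$\bar\sigma_\iota=\mathbb E[\sigma_\iota|\mathcal T],\qquad D=\sum_\iota\mathbb E\,\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^\iota}).$$

**Lemma 7.** *There are $c_1,c_2>0$ such that, for small $h$, the risk averaged over $\sigma$ is at least $c_2\eta$ whenever*
$$\frac1M\sum_\iota\mathbb E\,\bar\sigma_\iota^2\le c_1.\tag{12}$$
*Condition (12) holds if $D\le c_1^2M$.*

*Proof.* The quantity $\mathbb E|\bar\sigma_\iota|$ is the total variation distance between the laws of $\mathcal T$ given $\sigma_\iota=1$ and given $\sigma_\iota=-1$. By convexity it is at most $\mathbb E\,\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^\iota})$. Pinsker's and Jensen's inequalities then bound the left side of (12) by $\sqrt{D/(2M)}$. This proves the last claim.

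Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal T$, and put $F=f_\sigma-f_{\sigma'}$. By (10), (11) and (12),
$$\mathbb E\|F\|_2^2=2\sum_\iota\|f_\iota\|_2^2-2\,\mathbb E\Big\|\sum_\iota\bar\sigma_\iota f_\iota\Big\|_2^2\ge(c-Kc_1)\eta^2 .$$
Choose $c_1$ so that the coefficient is positive. Both $\sigma$ and $\sigma'$ are uniform, so the fourth-moment bound for random signs and (9) give
$$\mathbb E\|F\|_4^4\le48\int\Big(\sum_\iota f_\iota^2\Big)^2\le K\eta^4.$$
Hölder's inequality reads $\mathbb E\|F\|_2^2\le(\mathbb E\|F\|_1)^{2/3}(\mathbb E\|F\|_4^4)^{1/3}$. Hence $\mathbb E\|F\|_1\ge c\eta$.

It remains to pass to posteriors. Write $\bar f(x)=\int f(\theta,x)\,d\theta$. On $\mathcal X_0$ the posterior is $\pi_\sigma=(1+f_\sigma)/(1+\bar f_\sigma)$, so
$$F=(\pi_\sigma-\pi_{\sigma'})(1+\bar f_\sigma)+\pi_{\sigma'}(\bar f_\sigma-\bar f_{\sigma'}).$$
It follows that
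$$\|F\|_1\le\tfrac32\|\pi_\sigma-\pi_{\sigma'}\|_{L^1(\Theta\times\mathcal X_0)}+\|\bar f_\sigma\|_1+\|\bar f_{\sigma'}\|_1 .$$
Each $f_\iota$ is supported on one cube $\Theta_j$. The Cauchy–Schwarz inequality and (9) give
$$\mathbb E\|\bar f_\sigma\|_2^2=\sum_\iota\|\bar f_\iota\|_2^2\le\lambda^{d_\Theta}\sum_\iota\|f_\iota\|_2^2\le K\lambda^{d_\Theta}\eta^2.$$
For small $h$, and hence small $\lambda$, we obtain $\mathbb E\|\pi_\sigma-\pi_{\sigma'}\|_{L^1(\Theta\times\mathcal X_0)}\ge c\eta$.

The output $\hat\pi$ is a function of $\mathcal T$, and $(\sigma,\mathcal T)$ has the same law as $(\sigma',\mathcal T)$. The triangle inequality therefore gives $\mathbb E\|\hat\pi-\pi_\sigma\|_{L^1(\Theta\times\mathcal X_0)}\ge c\eta$. Finally, the marginal density of $x$ is at least $\varrho_0/2$ on $\mathcal X_0$. ∎

For a target risk $\varepsilon$, we always choose the parameters so that
$$\eta=2\varepsilon/c_2,\qquad h=K_1\eta^{1/s}.\tag{13}$$
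By (11), for large $K_1$ the perturbation $\varrho_0f_\sigma$ has norm at most one in (A3). Thus (A3) holds with an $S_0$ that does not depend on $A$. By Lemma 7, any algorithm with risk at most $\varepsilon$ on the class must violate (12). In particular,
$$D>c_1^2M.\tag{14}$$

### A.3 Proof of the lower bound in Theorem 1

Take $V=1$. Set $G^l=y$ if $2^{-l}\ge\delta$, and $G^l=G$ otherwise. Then (A4) holds. Call the levels with $2^{-l}<\delta$ *fine*. A fine call costs at least $\delta^{-\gamma}$.

Enlarge the transcript as follows. Reveal $y$ when a seed is first used. Reveal its bit $\xi_j$ when a fine call is made with that seed at a parameter in $\Theta_j$. This information determines all the outputs.

The law of $y$ does not depend on $\sigma$. Given the past, a newly revealed bit is Bernoulli with mean $\frac12+\tau\sum_m\sigma_{j,0,m}w_m(y)$. This mean lies in $[\frac14,\frac34]$ and involves at most one sign. The conditional divergences for this step therefore sum, over $\iota$, to at most $K\tau^2$.

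There are at most $\delta^\gamma C_{\rm budget}$ fine calls. The chain rule for relative entropy gives $D\le K\tau^2\delta^\gamma C_{\rm budget}$, however the calls are chosen. Since $M\asymp\delta^{-\omega}h^{-d}$, (14) implies
$$C_{\rm budget}\ge c\,h^{-d}\delta^{-\kappa}\tau^{-2}.$$
The choices $(\delta,\tau)=(h,\eta)$ and $(\delta,\tau)=(4h\eta,\frac14)$ are both consistent with (13). They give the bounds $c\,h^{-d-\kappa}\varepsilon^{-2}$ and $c\,h^{-d-\kappa}\varepsilon^{-\kappa}$. The larger of these has order $\varepsilon^{-a}$. ∎

Here and in Appendix A.4, $G^l=G$ at all sufficiently high levels. When $\gamma=0$, an algorithm for a single simulator can be run at such a level at no extra cost. The lower bounds therefore apply to it.

### A.4 Proof of Theorem 2

**Lower bound.** Fix $\beta\in(0,1)$ and take $A\ge\max\{d_\Theta,\gamma/(2\beta)\}$. Constants may now depend on $\beta$. Put $H=h^{1-\beta}$.

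Add to the seed an independent vector $Z$ with a smooth density $\chi$ supported in the unit ball. Write $\chi_H$ for the density of $HZ$. Set $G^l=G+HZ$ if $2^{-l}\ge H$, and $G^l=G$ otherwise. Then (A4) holds, and a call of the second kind costs at least $H^{-\gamma}$.

In an unshared algorithm, the first call with a seed fixes its parameter $\theta$. At that call, reveal $x'=G_\theta+HZ$. At the first call of the second kind with this seed, also reveal $x=G_\theta$. We bound the contribution of each step to $D$, using $\mathrm{KL}(P\|Q)\le\int(dP-dQ)^2/dQ$.

*Revealing $x'$.* Flipping $\sigma_\iota$ changes the density of $x'$ by $\pm2\varrho_0f_\iota*\chi_H$. For small $H$, both densities are at least $\varrho_0/2$ wherever they differ.

Let $f^0_\iota$ be defined like $f_\iota$, with $w_0$ in place of $w$. Then $f_\iota=h^A\partial_{x_1}^Af^0_\iota$, and the functions $f^0_\iota$ also satisfy (9). Young's inequality bounds the sum of the divergences by
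$$K\sum_\iota\|f_\iota(\theta,\cdot)*\chi_H\|_2^2\le K(h/H)^{2A}\sum_\iota\|f^0_\iota(\theta,\cdot)\|_2^2\le K\eta^2h^{2\beta A}\le K\eta^2H^\gamma .$$

*Revealing $x$.* The conditional law of $x$ given $x'$ depends on $\sigma_\iota$ only if $x'$ is within $H$ of the support of $f_\iota(\theta,\cdot)$. In that case the conditional density is
$$\mu_\sigma(x)=\chi_H(x'-x)\big(1+f_\sigma(\theta,x)\big)/N_\sigma,\qquad N_\sigma\in[\tfrac12,\tfrac32].$$
Let $E_\iota=\int\chi_H(x'-x)|f_\iota(\theta,x)|\,dx$. Since $|N_\sigma-N_{\sigma^\iota}|\le2E_\iota$,
$$|\mu_\sigma-\mu_{\sigma^\iota}|\le K\chi_H(x'-x)\big(|f_\iota|+E_\iota\big),\qquad \mu_{\sigma^\iota}\ge\tfrac13\chi_H(x'-x).$$
By Jensen's inequality the divergence is at most $K\int\chi_H(x'-x)f_\iota^2\,dx$. By (9), these terms sum to at most $K\eta^2$, for every $\theta$ and $x'$.

There are at most $C_{\rm budget}$ steps of the first kind and $H^\gamma C_{\rm budget}$ of the second. Hence $D\le K\eta^2H^\gamma C_{\rm budget}$, and (14) gives
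$$C_{\rm budget}\ge c\,M\varepsilon^{-2}h^{-\gamma(1-\beta)}.\tag{15}$$

We use two choices of parameters.

- Take $V=1$, $\delta=4h\eta$ and $\tau=\frac14$. Then $M\asymp h^{-d-\omega}\varepsilon^{-\omega}$.
- Take $\delta=h$ and $\tau=\eta\sqrt V$, with $V$ the largest available integer not exceeding $1/(16\eta^2)$. Since $(\lambda/h)^{d_\Theta}\asymp h^{-(d_\Theta-\omega)}$, we get $M\asymp h^{-d-\omega}\min\{\varepsilon^{-2},h^{-(d_\Theta-\omega)}\}$.

The better choice has $M\asymp h^{-d-\omega}\varepsilon^{-g}$. Substituting in (15) gives $C_{\rm budget}\ge c\,\varepsilon^{-b+\gamma\beta/s}$. Since $\beta$ is arbitrary, part 1 follows.

**Upper bound: selection.** Now let $\gamma\le2$ and $h=\varepsilon^{1/s}$. Suppose we have candidates $q_1,\dots,q_J\in L^1$, chosen without calling the simulator, such that
$$\mathbb E\min_i\|q_i-p\|_1\le K\varepsilon.\tag{16}$$
We show that an unshared algorithm then attains risk $K\varepsilon$ at cost
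$$K\,h^{-\gamma}\varepsilon^{-2}\Lambda_\gamma\log(J/\varepsilon).\tag{17}$$

For each pair, let $T_{jk}=\operatorname{sign}(q_j-q_k)$, extended by zero outside $\Theta\times\mathcal X$. The function $k_h*T_{jk}$ is bounded by $K$ and is $(K/h)$-Lipschitz in $x$. By (6), its expectation at $(\theta,G_\theta(u))$ is within $K\varepsilon$ of $\int T_{jk}\,p$.

Estimate this expectation by MLMC on the levels $l_0,\dots,L$, using an independent $(\theta,u)$ for every sample. By (A4), the bias is at most $K2^{-L}/h\le K\varepsilon$, and term $i$ has variance at most $K4^{-i}$. By (1) and (2), the root mean squared error is at most $K\varepsilon$ at cost $Kh^{-\gamma}\varepsilon^{-2}\Lambda_\gamma$. The same calls serve all pairs.

Let $\hat T_{jk}$ be the median of $\lceil8\log(J^2/\varepsilon)\rceil$ independent repetitions. Chebyshev's and Hoeffding's inequalities and a union bound show that, with probability at least $1-\varepsilon$,
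$$\max_{j,k}\Big|\hat T_{jk}-\int T_{jk}\,p\Big|\le K\varepsilon.$$
Select the index $\hat\imath$ that minimises $\max_{j,k}|\int T_{jk}q_i-\hat T_{jk}|$. On this event, for every $i$,
$$\|q_{\hat\imath}-q_i\|_1=\int T_{\hat\imath i}(q_{\hat\imath}-q_i)\le2\max_{j,k}\Big|\int T_{jk}q_i-\hat T_{jk}\Big|\le2\|q_i-p\|_1+K\varepsilon .$$
Now (4) and (16) give risk $K\varepsilon$, because total variation is at most one on the exceptional event.

**Upper bound: candidates for any $\nu$.** Consider the rounded version of (3) for the single simulator $G$. Draw its grid shifts, and list its outputs for all possible strings of replies. This requires no simulation. By Appendix A.1, the list satisfies (16), and
$$\log J\le Kh^{-d-\omega}\varepsilon^{-\max(2,\omega)}\log^3(1/\varepsilon).$$
Then (17) has exponent $(d+\kappa)/s+2+\max(2,\omega)$. This equals $b$ when $g\ge2$.

**Upper bound: candidates for $\nu=\infty$.** Put $\lambda=(h\varepsilon)^{1/r}$ and $\ell=\min(h,\lambda)$. Extend each $G_\cdot(u)$ using a bounded linear extension operator $W^{r,\infty}(\Theta)\to W^{r,\infty}(\mathbb R^{d_\Theta})$ (Stein, 1970). Convolve it at scale $\lambda$ with a smooth, compactly supported kernel that reproduces polynomials of degree less than $r$. The result $\tilde G$ satisfies
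$$|\tilde G-G|\le Kh\varepsilon,\qquad |D^\alpha_\theta\tilde G|\le K_\alpha\lambda^{\min(0,\,r-|\alpha|)}.$$
In particular, $h^{-1}|D^\alpha_\theta\tilde G|\le K_\alpha\ell^{-|\alpha|}$ for $|\alpha|\ge1$.

Let $\tilde p(\theta,x)=\mathbb E\,k_h(x-\tilde G_\theta)$. By (6) and (7), $\|\tilde p-p\|_1\le K\varepsilon$. The chain rule gives, for all multi-indices,
$$|D^\alpha_\theta D^{\alpha'}_x\tilde p|\le K_{\alpha,\alpha'}\,h^{-d}\,\ell^{-|\alpha|}h^{-|\alpha'|}.$$

Fix $\beta>0$. Partition $\Theta\times\mathcal X$ into boxes with sides of order $\ell\varepsilon^\beta$ in $\theta$ and $h\varepsilon^\beta$ in $x$. On each box, the Taylor polynomial of degree $R-1$ has error at most $K_Rh^{-d}\varepsilon^{\beta R}$. This is at most $\varepsilon$ for a sufficiently large fixed $R$. The coefficients are bounded by a power of $1/\varepsilon$, so rounding them to $K\log(1/\varepsilon)$ bits adds at most $\varepsilon$ to the error.

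These piecewise polynomials satisfy (16), with
$$\log J\le K\varepsilon^{-\beta(d_\Theta+d)}\,\ell^{-d_\Theta}h^{-d}\log(1/\varepsilon).$$
As $\beta\to0$, the exponent in (17) tends to
$$\frac{d+\kappa}s+2+\max\Big\{\omega,\frac{d_\Theta-\omega}s\Big\}.$$
This equals $b$ when $g<2$, which completes part 2. ∎

### A.5 Proof of Proposition 3

Use the family and transcript of Appendix A.3.

First take $(\delta,\tau)=(h,\eta)$. Each seed has $\lambda^{-d_\Theta}$ bits, so $D\le K\eta^2n\lambda^{-d_\Theta}$. By (14), $n\ge c\,h^{-d}\varepsilon^{-2}$.

Next take $(\delta,\tau)=(4h\eta,\frac14)$. If $\Theta_j$ contains none of the $N$ parameter values, its signs have $\bar\sigma_\iota=0$. The left side of (12) is therefore at most $N\lambda^{d_\Theta}$. Since (12) must fail, $N\ge c\,(h\varepsilon)^{-\omega}$.

Multiplying the two bounds gives the exponent $(d+\omega)/s+2+\omega=a+\min(2,\omega)$. ∎

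### A.6 Proof of Theorem 4 and Corollary 5

Draw the procedure's own randomness, and list its $J=2^B$ possible outputs $q_1,\dots,q_J$. Let $\rho(q,q')$ be the total variation distance between two conditional distributions, averaged over the marginal of $x$. Write $\rho_i=\rho(q_i,\pi(\cdot|\cdot))$. The procedure always returns an element of the list, so
$$\mathbb E\min_i\rho_i\le\mathrm{Risk}(\hat\pi).$$

Define $E_{jk}(x)=\{\theta:q_j(\theta|x)>q_k(\theta|x)\}$ and
$$U_{ijk}(\theta,x)=\mathbf 1\{\theta\in E_{jk}(x)\}-q_i\big(E_{jk}(x)\,\big|\,x\big)\in[-1,1].$$
Let $\mu_{ijk}$ be the mean of $U_{ijk}$ under the joint law of $(\theta,x)$, and let $\hat\mu_{ijk}$ be its empirical mean over the $n$ pairs. Then $|\mu_{ijk}|\le\rho_i$.

Set $\tilde\pi=q_{\hat\imath}$, where $\hat\imath$ minimises $\max_{j,k}|\hat\mu_{ijk}|$, and put $Z=\max_{i,j,k}|\hat\mu_{ijk}-\mu_{ijk}|$. For every $i$,
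$$\rho(q_{\hat\imath},q_i)=\mu_{i\hat\imath i}-\mu_{\hat\imath\hat\imath i}\le\rho_i+\max_{j,k}|\hat\mu_{\hat\imath jk}|+Z\le\rho_i+\max_{j,k}|\hat\mu_{ijk}|+Z\le2\rho_i+2Z .$$
Hence $\rho_{\hat\imath}\le3\min_i\rho_i+2Z$. Hoeffding's maximal inequality gives
$$2\,\mathbb EZ\le2\sqrt{2\log(2J^3)/n}\le5\sqrt{B/n}.$$
This proves Theorem 4.

For Corollary 5, apply Theorem 4 with $n=\lceil B/\varepsilon^2\rceil$. It gives an unshared algorithm with risk at most $8\varepsilon$ on the class. Theorem 2(1) with $\gamma=0$ forces $n\ge c\,\varepsilon^{-b}$. When $g\ge2$ we have $b=a+2$, so $B\ge c\,\varepsilon^{-a}$. The upper bound is the rounded estimator of Appendix A.1. ∎
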